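# Exact uniform error of the Wishart kernel density estimator for strongly mixing time series, up to the boundary of the cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The supremum error of the Wishart kernel density estimator (KDE) is determined to first order, almost surely and uniformly in the bandwidth, for strongly mixing sequences of $d\times d$ positive definite matrices. On expanding compact sets, this replaces the upper bound of Belzile, Genest, Ouimet and Richards (2025) by an asymptotic formula with explicit constants, under weaker hypotheses, and removes their logarithmic gap. On the whole cone, for densities with power behavior at the boundary, the error is equivalent to the larger of a deterministic term and the contribution of the observation with smallest determinant. Two phase transitions follow. For a Wishart autoregressive process with $\nu\ge d+1$ degrees of freedom, a vanishing bandwidth can give uniform consistency on the cone if and only if $\nu>2d$. With $r=d(d+1)/2$, it can give the minimax rate $(\log n/n)^{2/(r+4)}$ if and only if $\nu\ge d-1+(d+1)(r+4)/2$. Between these thresholds, the best error has a slower polynomial rate and a Fréchet limit law.

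**Keywords:** Asymmetric kernel, density estimation, extreme values, law of the logarithm, strong mixing, Wishart kernel.

**MSC 2020:** Primary 62G07; Secondary 60F15, 60G70, 62G20.

## 1. Introduction

Realized covariance matrices and diffusion tensors take values in the cone of $d\times d$ positive definite matrices, a set of dimension $r=d(d+1)/2$. Such data are usually dependent and can be nearly singular. To estimate their marginal density $f$, Belzile et al. (2025) introduced the Wishart KDE $\hat f_{n,b}$, whose kernel puts no mass outside the cone.

Their Theorem 3.4 concerns the set $\mathcal S(\delta_n)$ of matrices with all eigenvalues in $[\delta_n,\delta_n^{-1}]$. For $\varsigma>0$, $\delta_n^{-1}=O\{(\log n)^{(1+\varsigma)/2}\}$ and $b_n\asymp n^{-2/(r+4)}$, it gives

$$
\sup_{\mathcal S(\delta_n)}|\hat f_{n,b_n}-f|=O\big\{\delta_n^{-r}(\log n)^{(1+\varsigma)/2}n^{-2/(r+4)}\big\}\quad\text{a.s.}\tag{1.1}
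$$

The hypotheses include geometric mixing and a tail condition on the largest eigenvalue. The sharp rate, and the logarithmic correction of the bandwidth that achieves it, are posed as open problems in their Remark 3.6 and Section 6.

### 1.1. The uniform error near the boundary

This paper first finds the exact size of the error on $\mathcal S(\delta_n)$, and then removes the truncation altogether. The second step meets an obstacle that (1.1) does not see. An observation $X$ contributes a peak of order $n^{-1}b^{-r/2}|X|^{-(d+1)/2}$ to the estimator, so one nearly singular observation can dominate the whole error. The results below say exactly when this happens and what the best bandwidth then achieves.

### 1.2. Overview of the literature

For classical KDEs and independent data, exact almost sure constants are due to Stute (1984) and Giné and Guillou (2002). Varron and Van Keilegom (2011) obtained exact rates uniformly in the bandwidth. For dependent data, see Hansen (2008) for rates and Liu and Wu (2010) for limit laws of maximal deviations.

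The closest precedent is Giné, Koltchinskii and Zinn (2004). For iid vectors and under a tail condition, their Theorem 2.1 shows that a weighted supremum of the centered KDE is equivalent in probability to the larger of a Gaussian term and the contribution of one extreme observation. That dichotomy, and the idea of proving it by splitting the domain, are theirs. Giné, Koltchinskii and Sakhanenko (2004) found related limit laws, and Dony and Einmahl (2006) gave bounds uniform in the bandwidth. These results require independence and a translation kernel. Theorem 3.4 below treats dependent data and the Wishart kernel, includes the bias, and holds almost surely and uniformly in the bandwidth whichever term dominates.

Among asymmetric kernels, minimax properties under $L^p$ loss were studied by Bertin et al. (2023) for the Dirichlet kernel and by Ouimet (2026a) for the gamma kernel. Ouimet (2026b) used the Wishart KDE for two-sample testing. No earlier improvement of (1.1) is known to the author.

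### 1.3. Outline

Section 2 fixes the notation and Section 3 states the results. They are proved in Section 4 from the lemmas of Section 5. Section 6 lists some remaining questions.

## 2. Definitions and notation

Let $\mathcal S$ be the cone of real symmetric positive definite $d\times d$ matrices. Write $|S|$ for the determinant, $m=(d+1)/2$ and $r=dm$. Densities are taken with respect to Lebesgue measure, and $\|\cdot\|_\infty$ is the supremum norm on $\mathcal S$.

The proofs use the distance $\rho(S,S')=\|\log(S^{-1/2}S'S^{-1/2})\|_F$, whose closed balls $B(S,u)$ are compact. If $\rho(S,S')\le u$, then $e^{-u}S\preceq S'\preceq e^uS$. If also $u\le1$, then $\|S^{-1/2}S'S^{-1/2}-I\|_F\le2u$.

Congruences act transitively on $\mathcal S$ and preserve both $\rho$ and $\mu(\mathrm dS)=|S|^{-m}\mathrm dS$. Hence $\mu\{B(S,u)\}\asymp u^r$ for bounded $u$, uniformly in $S$. For bounded $u\le v$, it follows that a maximal $u$-separated subset of a ball of radius $v$ has $\asymp(v/u)^r$ points. It also follows that balls of radius $2u$ around $u$-separated points have bounded overlap.

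Let $K_{b,S}$ be the $\mathrm{Wishart}_d(1/b+d+1,bS)$ density. It factors as

$$
K_{b,S}=\kappa_b|S|^{-m}k_{b,S},\qquad k_{b,S}(X)=e^{-D(S,X)/(2b)},
$$

where $D(S,X)=\operatorname{tr}(S^{-1}X)-\log|S^{-1}X|-d\ge0$. By Stirling's formula,

$$
\kappa_b=\frac{(2b)^{-d/(2b)-r}e^{-d/(2b)}}{\Gamma_d\{1/(2b)+m\}}=\kappa\,b^{-r/2}\{1+O(b)\},\qquad\kappa=2^{-d/2}(2\pi)^{-r/2}.
$$

Let $(X_t)_{t\ge1}$ be a strictly stationary $\mathcal S$-valued sequence with marginal law $Q$, density $f$ and strong mixing coefficients $\alpha(k)$. Write $Qh=\mathsf Eh(X_1)$. The Wishart KDE and its mean are

$$
\hat f_{n,b}(S)=\frac1n\sum_{t=1}^nK_{b,S}(X_t),\qquad f_b(S)=QK_{b,S}.
$$

Put $T_{n,b}(S)=\sum_{t\le n}\{k_{b,S}(X_t)-Qk_{b,S}\}$ and $V_{n,b}(S)=nQk_{b,S}^2$. Since $k_{b,S}^q=k_{b/q,S}$,

$$
\hat f_{n,b}(S)-f_b(S)=\frac{\kappa_bT_{n,b}(S)}{n|S|^m},\qquad V_{n,b}(S)=\frac{n|S|^mf_{b/2}(S)}{\kappa_{b/2}},\qquad\|k_{b,S}\|_q^q=\frac{|S|^m}{\kappa_{b/q}}.\tag{2.1}
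$$

With $\partial_{ij}=\frac12(1+\mathbb 1_{\{i=j\}})\,\partial/\partial S_{ij}$, the bias and variance coefficients of Belzile et al. (2025) are

$$
g=\mathcal Lf=(d+1)\sum_{i,j}S_{ij}\partial_{ij}f+\sum_{i,j,k,l}S_{ik}S_{jl}\partial_{ij}\partial_{kl}f,\qquad\psi(S)=2^{-r/2}\kappa|S|^{-m}.
$$

To measure smoothness at the scale of $S$, let $F_S(U)=f(S^{1/2}US^{1/2})$ and, for $u\le1/2$,

$$
M_S=\max_{0\le j\le2}\ \sup_{\|U-I\|_F\le1/2}\|\nabla^jF_S(U)\|,\qquad\omega_S(u)=\max_{0\le j\le2}\ \sup_{\|U-I\|_F\le u}\|\nabla^jF_S(U)-\nabla^jF_S(I)\|.
$$

Fix an arbitrarily small $\zeta\in(0,1/r)$, and set

$$
H_n=[n^{-2/r+\zeta},n^{-\zeta}],\qquad N=nb^{r/2},\qquad\vartheta_n=(\log n/n)^{2/(r+4)}.
$$

The sequence $\vartheta_n$ is the minimax sup-norm rate for twice differentiable densities in dimension $r$ (Stone, 1983). The notation $x\sim y$ means $x/y\to1$, and $\rightsquigarrow$ denotes convergence in law. Constants $c,C>0$ may change from line to line but never depend on $n$, $b$ or $S$.

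## 3. Main results

The results use the following assumptions, where $p>2$ is fixed.

- **(M)** For every $\beta>0$, $\alpha(k)=O(k^{-\beta})$.
- **(D)** The Lebesgue densities of $(X_1,X_{1+k})$, $k\ge1$, form a bounded subset of $L^p$.
- **(D′)** The pairs $(X_1,X_{1+k})$, $k\ge1$, have densities with respect to $Q\otimes Q$ that form a bounded subset of $L^p(Q\otimes Q)$.
- **(A)** All partial derivatives of $f$ of order $0$, $1$ and $2$ are bounded and uniformly continuous.
- **(A′)** The density $f$ is $C^2$, $\sup_SM_S<\infty$, and $\sup_S\omega_S(u)\to0$ as $u\downarrow0$.

For bounded $f$, (D′) implies (D), and (D) is equivalent to condition (3.1) of Belzile et al. (2025). The hypotheses of (1.1) therefore imply (M), (D) and (A).

The deterministic quantities that govern the error on a set $\mathcal D\subseteq\mathcal S$ are

$$
s_{n,b}(S)=\Big\{\frac{r\log(1/b)\,\psi(S)f(S)}{nb^{r/2}}\Big\}^{1/2},\qquad\Lambda_{n,b}(\mathcal D)=\sup_{S\in\mathcal D}\{b|g(S)|+s_{n,b}(S)\}.
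$$

### 3.1. Results on expanding compact sets

**Theorem 3.1 (Exact uniform error).** *Suppose that (M) and (D) hold. Let $\delta_0\in(0,1)$ be such that $f\not\equiv0$ on $\mathcal S(\delta_0)$, and let $\delta_n\le\delta_0$ satisfy $\log(1/\delta_n)=o(\log n)$. Assume either (A), and set $w_n=\delta_n^{-2}$, or (A′), and set $w_n=1$. Then, almost surely and uniformly in $b\in H_n$,*

$$
\sup_{\mathcal S(\delta_n)}|\hat f_{n,b}-f_b|\sim\sup_{\mathcal S(\delta_n)}s_{n,b},\tag{3.1}
$$

$$
\sup_{\mathcal S(\delta_n)}|\hat f_{n,b}-f|=\{1+o(1)\}\,\Lambda_{n,b}\{\mathcal S(\delta_n)\}+o(bw_n).\tag{3.2}
$$

**Remark 3.2 (Comparison with (1.1)).** For $b\asymp n^{-2/(r+4)}$, the right-hand side of (3.2) is

$$
O\big\{(\delta_n^{-2}+\delta_n^{-r/2}\sqrt{\log n})\,n^{-2/(r+4)}\big\},
$$

which implies (1.1). No eigenvalue tail condition is needed, the mixing need not be geometric, and the sets may grow faster. Uniformity in $b$ covers every data-driven bandwidth with values in $H_n$.

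**Remark 3.3 (The optimal logarithmic factor).** Let $\mathcal D$ be a fixed set on which $g$ and $\psi f$ are bounded and not identically zero. Define

$$
\Phi_{\mathcal D}(z)=\sup_{S\in\mathcal D}\Big[z|g(S)|+z^{-r/4}\Big\{\frac{2r}{r+4}\psi(S)f(S)\Big\}^{1/2}\Big].
$$

For $b=z\vartheta_n\in H_n$, the ratio $\Lambda_{n,b}(\mathcal D)/\vartheta_n$ is $\asymp z+z^{-r/4}$, and it converges to $\Phi_{\mathcal D}(z)$ locally uniformly in $z>0$. Hence

$$
\inf_{b\in H_n}\Lambda_{n,b}(\mathcal D)\sim\vartheta_n\min_{z>0}\Phi_{\mathcal D}(z).\tag{3.3}
$$

On a fixed $\mathcal S(\delta)$, the optimal factor in $b_n=L_nn^{-2/(r+4)}$ is thus $L_n=z^\star(\log n)^{2/(r+4)}$, where $z^\star$ minimizes $\Phi_{\mathcal S(\delta)}$. If $\delta_n\to0$, (A′) holds and $g\not\equiv0$, then (3.2) gives $L_n\asymp(\log n\,\sup_{\mathcal S(\delta_n)}\psi f)^{2/(r+4)}$.

### 3.2. Results on the whole cone

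The behavior of $f$ near the boundary is described by two exponents.

- **(B)** There are $a\ge0$ and $\gamma\in(0,a+m]$ such that $f(S)\le C|S|^a$ on $\mathcal S$ and $\mathsf P(|X_1|\le x)=x^{\gamma+o(1)}$ as $x\downarrow0$.

The contribution of the most nearly singular observation is

$$
\Pi_{n,b}=\frac{\kappa Y_n}{nb^{r/2}},\qquad Y_n=\max_{t\le n}|X_t|^{-m}.
$$

**Theorem 3.4 (Uniform error on the cone).** *Suppose that (M), (D′), (A′) and (B) hold. Then, almost surely and uniformly in $b\in H_n$,*

$$
\|\hat f_{n,b}-f\|_\infty\sim\begin{cases}\max\{\Lambda_{n,b}(\mathcal S),\ \Pi_{n,b}\}&\text{if }a>m,\\[2pt]\max\{b\|g\|_\infty,\ \Pi_{n,b}\}&\text{if }a\le m.\end{cases}\tag{3.4}
$$

*If $a>m$, the trimmed estimator $\tilde f_{n,b}(S)=\hat f_{n,b}(S)\mathbb 1_{\{|S|>N^{-1/(a+m)}\}}$ satisfies $\|\tilde f_{n,b}-f\|_\infty\sim\Lambda_{n,b}(\mathcal S)$ in the same sense.*

Now take any sequence $\bar b_n\to0$ with $\bar b_n=n^{o(1)}$, and let

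$$
e_n=\inf_{0<b\le\bar b_n}\|\hat f_{n,b}-f\|_\infty.
$$

This is the error of the best bandwidth chosen with knowledge of both the data and $f$.

**Theorem 3.5 (Phase transitions).** *Under the assumptions of Theorem 3.4, suppose that $\mathsf P(|X_1|\le x)\sim c_0x^\gamma$ as $x\downarrow0$, with $c_0>0$.*

*(a) If $\gamma\ge m(r+4)/2$, then $e_n/\vartheta_n\to\min_z\Phi_{\mathcal S}(z)\in(0,\infty)$ almost surely. The limit is achieved by $b=z^\star\vartheta_n$, where $z^\star$ is a minimizer.*

*(b) If $m<\gamma<m(r+4)/2$, then*

$$
e_n\sim\|g\|_\infty^{r/(r+2)}(\kappa Y_n/n)^{2/(r+2)}\quad\text{a.s.}
$$

*With $\sigma=2(1-m/\gamma)/(r+2)<2/(r+4)$, one has*

$$
n^\sigma e_n\rightsquigarrow\|g\|_\infty^{r/(r+2)}\big(\kappa c_0^{m/\gamma}\,\Xi\big)^{2/(r+2)},\qquad\mathsf P(\Xi\le y)=\exp(-y^{-\gamma/m}),\quad y>0,
$$

*and $\|g\|_\infty>0$.*

*(c) If $\gamma\le m$, then $e_n\to\infty$ in probability.*

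A Wishart autoregressive process with $\nu$ degrees of freedom has the form $X_t=\sum_{i=1}^\nu Z_{i,t}Z_{i,t}^\top$. Here the $(Z_{i,t})_t$ are independent copies of a centered stationary Gaussian vector autoregression of order one, with coefficient matrix of spectral radius less than $1$ and positive definite innovation covariance.

**Corollary 3.6 (Wishart marginals).** *Let $(X_t)$ be a Wishart autoregressive process, or an iid Wishart sequence, with $\nu\ge d+1$. Then Theorems 3.4 and 3.5 apply with $a=(\nu-d-1)/2$ and $\gamma=a+1$. With $\nu_d=d-1+(d+1)(r+4)/2$, the three regimes are:*

| Degrees of freedom | Best uniform error $e_n$ |
|---|---|
| $\nu\le2d$ | tends to infinity in probability |
| $2d<\nu<\nu_d$ | order $n^{-2(\nu-2d)/\{(r+2)(\nu-d+1)\}}$, with a Fréchet limit |
| $\nu\ge\nu_d$ | $\sim\vartheta_n\min_z\Phi_{\mathcal S}(z)$ almost surely |

**Remark 3.7.** For $d=2$, the thresholds are $4$ and $11.5$, and trimming restores the rate $\vartheta_n$ for every $\nu>6$. The models simulated by Belzile et al. (2025) have $d=2$ and $\nu=4$, so the estimator is not uniformly consistent on the cone for them. This does not conflict with those simulations, which measure an integrated error.

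## 4. Proofs

All estimates in Sections 4.1 and 4.2 hold almost surely for large $n$, uniformly in $b\in H_n$. The sets $\mathcal E_n$ and $G_n$ are defined in Lemmas 5.3 and 5.5.

### 4.1. Proof of Theorem 3.1

Write $\mathcal D_n=\mathcal S(\delta_n)$ and $\Delta=\hat f_{n,b}-f_b+bg$. Under (A), let $\omega$ be a common modulus of continuity of $f$ and its derivatives up to order two. For $S\in\mathcal D_n$, the chain rule gives $M_S\le C\delta_n^{-2}$ and $\omega_S(u)\le C\delta_n^{-2}\omega(u/\delta_n)$.

Under either (A) or (A′), one therefore has $M_S\le Cw_n$ and $\omega_S(n^{-c})=o(w_n)$ uniformly on $\mathcal D_n$, for each $c>0$. By Lemma 5.2, uniformly on $\mathcal D_n$,

$$
\hat f_{n,b}-f=\Delta+o(bw_n),\qquad|f_{b/2}-f|\le Cbw_n.\tag{4.1}
$$

Fix $\varepsilon\in(0,1/2)$, take $\eta$ from Lemma 5.5, and put $u=n^{-3\eta}$. For $S\in\mathcal D_n$, Lemma 5.2 shows that $g$ varies by $o(w_n)$ on $B(S,\sqrt d\,u)$. Apply Lemma 5.5, using the sign of $g(S)$ in its part (b). For $S\in\mathcal D_n\cap G_n$, this gives

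$$
\begin{aligned}
|\Delta(S)|&\le(1+2\varepsilon)\{b|g(S)|+s_{n,b}(S)\},\\
\sup_{B(S,u)}|\Delta|&\ge(1-2\varepsilon)\{b|g(S)|+s_{n,b}(S)\}-o(bw_n).
\end{aligned}\tag{4.2}
$$

On $\mathcal D_n$, one has $|S|=n^{o(1)}$ and $M_S\le n^{o(1)}$. A point of $\mathcal D_n\setminus G_n$ therefore satisfies $f(S)<n^{-\eta}$, and then $f_{b/2}(S)\le2n^{-\eta}$ by (4.1). Since $\mathcal D_n\subseteq\mathcal E_n$ and $N\ge n^{r\zeta/2}$, the bound (5.1) yields

$$
|\hat f_{n,b}-f_b|+s_{n,b}=o(N^{-1/2})\quad\text{uniformly on }\mathcal D_n\setminus G_n.\tag{4.3}
$$

The choice of $\delta_0$ ensures that $\sup_{\mathcal D_n}s_{n,b}\ge cN^{-1/2}$. Hence $\sup_{\mathcal D_n}|\Delta|\le\{1+2\varepsilon+o(1)\}\Lambda_{n,b}(\mathcal D_n)$.

For the lower bound, let $\mathcal D_n'=\mathcal S(e^u\delta_n)$. If $S\in\mathcal D_n'$, then $B(S,u)\subseteq\mathcal D_n$, so (4.2) and (4.3) give

$$
\sup_{\mathcal D_n}|\Delta|\ge(1-2\varepsilon)\Lambda_{n,b}(\mathcal D_n')-o(bw_n+N^{-1/2}).
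$$

Clipping the eigenvalues moves any point of $\mathcal D_n$ into $\mathcal D_n'$ by a distance of at most $\sqrt d\,u$. This changes $g$ by $o(w_n)$ and $\psi f$ by at most $n^{-3\eta+o(1)}$. Therefore $\Lambda_{n,b}(\mathcal D_n')=\Lambda_{n,b}(\mathcal D_n)-o(bw_n+N^{-1/2})$.

Letting $\varepsilon\downarrow0$ along a sequence proves (3.2). The same argument for $\Delta$, with $g$ replaced by $0$, has no $o(bw_n)$ terms and proves (3.1). ∎

### 4.2. Proof of Theorem 3.4

By (D′) and Hölder's inequality, for $s\ne t$ and Borel sets $A\subseteq\mathcal S^2$,

$$
\mathsf P\{(X_s,X_t)\in A\}\le C(Q\otimes Q)(A)^{1-1/p}\le C(Q\otimes Q)(A)^{1/2}.\tag{4.4}
$$

**Step 1: Orders of magnitude.** First,

$$
Y_n=n^{m/\gamma+o(1)}\quad\text{a.s.}\tag{4.5}
$$

The upper bound follows from the Borel–Cantelli lemma, since $\sum_n\mathsf P(|X_n|\le n^{-(1+\varepsilon)/\gamma})<\infty$. For the lower bound, apply Lemma 5.3(a), with exponent $\varepsilon/4$, to the indicator of $\{|X|\le n^{-(1-\varepsilon)/\gamma}\}$. The number of observations in this set has mean $n^{\varepsilon+o(1)}$ and eventually deviates from it by at most $n^{3\varepsilon/4+o(1)}$. It is thus eventually positive.

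Put $\tau=\zeta/32$, $x_n=n^{-(1-\tau)/\gamma}$ and $R=x_n^{-m}/N$. Because $\gamma\le a+m$, one has $Nx_n^{a+m}\le b^{r/2}n^\tau\le1$. Together with (4.5), this gives

$$
R=n^{-\tau m/\gamma+o(1)}\Pi_{n,b},\qquad x_n^a\le R,\qquad(x_n^{a-m}/N)^{1/2}\le R.\tag{4.6}
$$

Next, $g\not\equiv0$ whenever $a>0$. Indeed, fix $y>0$. On $\{f\ge y\}$ the determinant is bounded below by (B), and $f$ is uniformly $\rho$-continuous by Lemma 5.2. Small balls of a fixed radius around points of this set thus have $Q$-measure bounded below. The set is therefore $\rho$-bounded, hence compact, and $f$ attains its maximum.

The operator $\mathcal L$ has polynomial coefficients and no term of order zero. Its principal symbol $\operatorname{tr}(S\xi S\xi)$ is positive for symmetric $\xi\ne0$. By Hopf's maximum principle (Gilbarg and Trudinger, 2001, Theorem 3.5), a solution of $\mathcal Lf=0$ that attains its maximum in $\mathcal S$ is constant. A density on $\mathcal S$ cannot be constant, so $g\not\equiv0$.

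If $a=0$, then $\gamma\le m$ and $\Pi_{n,b}\to\infty$ by (4.5). In every case, a term $o(b)$ is negligible relative to the right-hand side of (3.4).

**Step 2: The region $|S|\le x_n$.** The observations in this region are isolated. To see this, let $n$ be a power of $2$ and $v=n^{-\zeta/4}=n^{-8\tau}$. Take a maximal $v$-separated subset $\{S_i\}$ of $\{|S|\le x_n\}$, and put $B_i=B(S_i,2v)$ and $\pi_i=Q(B_i)$. By (B) and bounded overlap,

$$
\sup_i\pi_i\le Cv^rx_n^{a+m}\le Cn^{-1-7\tau},\qquad\sum_i\pi_i\le C\,\mathsf P(|X_1|\le e^{2d}x_n)=n^{-1+\tau+o(1)}.
$$

Thus $\sum_i\pi_i^2\le n^{-2-4\tau}$ for large $n$. For $s<t\le2n$, consider the event that $X_s$ and $X_t$ lie in a common ball $B_i$.

- If $t-s\le n^\tau$, its probability is at most $Cn^{-1-2\tau}$ by (4.4).
- If $t-s>n^\tau$, apply the definition of $\alpha$ to each of the $O(n^8)$ balls with $\pi_i\ge n^{-8}$. Apply (4.4) to the union of the remaining sets $B_i\times B_i$, which has product measure $O(n^{-8})$. The probability is at most $\sum_i\pi_i^2+Cn^8\alpha(\lceil n^\tau\rceil)+Cn^{-4}$.

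The sum over all pairs is $O(n^{-\tau})$, which is summable along powers of $2$. For $n\le n'\le2n$ and $b\in H_{n'}$, one has $x_{n'}\le x_n$ and $\sqrt b\log n'\le v$. Hence, almost surely for all large $n$, every ball $B(S,\sqrt b\log n)$ with $|S|\le x_n$ and $b\in H_n$ contains at most one of $X_1,\dots,X_n$.

Lemma 5.1(a) now gives, for $|S|\le x_n$,

$$
\hat f_{n,b}(S)\le n^{-1}\kappa_bY_n\{1+Cb+Cne^{-c\log^2n}\}\sim\Pi_{n,b}.
$$

By (4.5), the observation with smallest determinant lies in this region, and $\hat f_{n,b}\ge\kappa_bY_n/n$ at that point. Also $f\le Cx_n^a=o(\Pi_{n,b})$ on the region, by (4.6). Therefore

$$
\sup_{|S|\le x_n}|\hat f_{n,b}(S)-f(S)|\sim\Pi_{n,b}.\tag{4.7}
$$

**Step 3: The bound (5.1) holds on all of $\mathcal S$.** Let $A_n$ be the set of pairs $(X,X')$ with $\rho(X,X')\le1/2$ and $Q\{B(X,1/2)\}<n^{-8}$. Its product measure is at most $n^{-8}$. By (4.4) and the Borel–Cantelli lemma, eventually no pair $(X_s,X_t)$ with $s<t\le n$ belongs to $A_n$.

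If $S\notin\mathcal E_n$, then $Q\{B(S,1)\}<n^{-8}$, so $B(S,1/4)$ contains at most one observation. Lemma 5.1(a) gives $\sum_{t\le n}k_{b,S}(X_t)\le2$ and $nQk_{b,S}\le1$. Hence $|T_{n,b}(S)|\le2$, and (5.1) holds at $S$.

**Step 4: The region $|S|>x_n$.** Under (A′), the relations (4.1) and (4.2) hold with $w_n=1$, on $\mathcal S$ and on $G_n$ respectively. With $U_b$ as in Lemma 5.2, $f_{b/2}(S)\le C|S|^a\,\mathsf E|U_{b/2}|^a$. Thus

$$
f(S)+f_{b/2}(S)\le C\min(1,|S|^a).\tag{4.8}
$$

Suppose that $a\le m$. By (5.1), (4.6) and (4.8), $|\hat f_{n,b}-f_b|\le n^{o(1)}R=o(\Pi_{n,b})$ on the region. The supremum of $|\hat f_{n,b}-f|$ there is $b\|g\|_\infty+o(b+\Pi_{n,b})$. With (4.7), this proves (3.4).

Suppose that $a>m$. Then $\psi f$ is bounded. Fix $\varepsilon$ and $\eta$ as in Lemma 5.5. For some $c>0$,

$$
\{f(S)+f_{b/2}(S)\}|S|^{-m}\le Cn^{-c}\qquad(S\notin G_n).
$$

This follows from (4.8) when $|S|^m\notin[n^{-\eta/2},n^{\eta/2}]$. Otherwise $S\notin G_n$ forces $f(S)<n^{-\eta}$, and the bound follows from (4.1). Consequently, for $S\notin G_n$,

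$$
|\hat f_{n,b}(S)-f_b(S)|+s_{n,b}(S)\le\frac{n^{o(1)}}{N|S|^m}+o(N^{-1/2}).\tag{4.9}
$$

Write $\Lambda=\Lambda_{n,b}(\mathcal S)$. By Step 1, $\Lambda\asymp b+(\log n/N)^{1/2}$. On the region, (4.2), (4.6) and (4.9) bound $|\Delta|$ by $(1+2\varepsilon)\Lambda+o(\Lambda+\Pi_{n,b})$.

Conversely, the set $\{(|g(S)|,\sqrt{\psi(S)f(S)}):S\in\mathcal S\}$ is bounded in $\mathbb R^2$, hence totally bounded. There is thus a fixed finite set $\mathcal F\subset\mathcal S$ with $\Lambda_{n,b}(\mathcal F)\ge(1-\varepsilon)\Lambda$ for all large $n$ and all $b\in H_n$. Unit balls around its points eventually lie in the region. Applying (4.2) or (4.9) at each of these points gives the matching lower bound. Letting $\varepsilon\downarrow0$,

$$
\sup_{|S|>x_n}|\hat f_{n,b}(S)-f(S)|=\Lambda+o(\Lambda+\Pi_{n,b}).
$$

With (4.7), this proves (3.4).

For the trimmed estimator, repeat this argument with $x=N^{-1/(a+m)}$ in place of $x_n$. On $|S|>x$, the first term on the right of (4.9) is at most $n^{o(1)}N^{-a/(a+m)}=o(N^{-1/2})$. On $|S|\le x$, the error is $f(S)\le Cx^a=o(N^{-1/2})$. ∎

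### 4.3. Proof of Theorem 3.5

The following consequence of Theorem 3.4.1 of Leadbetter et al. (1983) is used. Let $(\xi_t)$ be stationary and strongly mixing. Suppose that $n\mathsf P(\xi_1>u_n)\to\lambda<\infty$ and

$$
\lim_{j\to\infty}\limsup_{n\to\infty}\ n\sum_{2\le t\le n/j}\mathsf P(\xi_1>u_n,\ \xi_t>u_n)=0.
$$

Then $\mathsf P(\max_{t\le n}\xi_t\le u_n)\to e^{-\lambda}$.

Take $\xi_t=|X_t|^{-m}$ and $u_n=(c_0n)^{m/\gamma}y$, so that $\lambda=y^{-\gamma/m}$. Fix $0<\varepsilon<1-2/p$. By (4.4), lags up to $n^\varepsilon$ contribute $O(n^{\varepsilon-1+2/p})=o(1)$. By (M), the other lags contribute at most $\lambda^2/j+o(1)$. Hence

$$
(c_0n)^{-m/\gamma}Y_n\rightsquigarrow\Xi.\tag{4.10}
$$

Evaluating the estimator at the observation with smallest determinant gives, for all $b\le1$,

$$
\|\hat f_{n,b}-f\|_\infty\ge cb^{-r/2}Y_n/n-\|f\|_\infty.\tag{4.11}
$$

Part (c) follows from (4.10), (4.11) and $\bar b_n\to0$.

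Now let $\gamma>m$. Then $a>0$, so $g(S_0)\ne0$ for some $S_0$. Choose $\zeta$ small. For $b\le n^{-2/r+\zeta}$, the bound (4.11) tends to infinity by (4.5). For $n^{-\zeta}\le b\le\bar b_n$, Lemma 5.2 and (5.1) give

$$
|\hat f_{n,b}(S_0)-f(S_0)|\ge cb-n^{-1/2+r\zeta/4+o(1)}\ge c'n^{-\zeta}.
$$

For small $\zeta$, both lower bounds exceed the rates claimed in (a) and (b). It therefore suffices to minimize (3.4) over $H_n$.

In case (a), $a\ge\gamma-m>m$. Put $y_n=n\vartheta_n^{(r+2)/2}$. For every $\varepsilon>0$,

$$
\sum_{n\ge2}\mathsf P(|X_n|^{-m}>\varepsilon y_n)\le C\sum_{n\ge2}y_n^{-(r+4)/2}=C\sum_{n\ge2}\frac1{n(\log n)^{(r+2)/2}}<\infty.
$$

Since $y_n$ increases to infinity, $Y_n=o(y_n)$ almost surely. Thus $\Pi_{n,z^\star\vartheta_n}=o(\vartheta_n)$, and (a) follows from (3.3) and (3.4).

In case (b), the right-hand side of (3.4) is at least $\max\{b\|g\|_\infty,\Pi_{n,b}\}$. This maximum is smallest at

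$$
b^\circ=\Big(\frac{\kappa Y_n}{n\|g\|_\infty}\Big)^{2/(r+2)}=n^{-\sigma+o(1)}\in H_n,
$$

where it equals $b^\circ\|g\|_\infty$. Because $\sigma<2/(r+4)$, one has $(\log n/N)^{1/2}=o(b)$ at $b=b^\circ$. The lower bound is therefore asymptotically attained. The limit law follows from (4.10). ∎

### 4.4. Proof of Corollary 3.6

The marginal law is $\mathrm{Wishart}_d(\nu,\Sigma)$ for some $\Sigma\in\mathcal S$. With $P=S^{1/2}\Sigma^{-1}S^{1/2}$,

$$
F_S(U)=C|P|^a|U|^ae^{-\operatorname{tr}(PU)/2}.
$$

On $\|U-I\|_F\le1/2$, its derivatives up to order three are bounded by $C|P|^a(1+\operatorname{tr}P)^3e^{-\operatorname{tr}(P)/4}\le C$. This gives (A′), and clearly $f(S)\le C|S|^a$.

The ratio $|X_1|/|\Sigma|$ is distributed as a product of independent chi-square variables with $\nu,\dots,\nu-d+1=2\gamma$ degrees of freedom. The function $x^{-\gamma}\mathsf P(\chi^2_{2\gamma}\le x)$ is bounded and has a positive limit at $0$. The other factors have finite moments of order $-\gamma$. Dominated convergence gives $\mathsf P(|X_1|\le x)\sim c_0x^\gamma$. Since $\gamma=a+1\le a+m$, (B) holds.

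Conditions (M) and (D′) are trivial in the iid case. In the autoregressive case, the underlying Gaussian process is Markov. Its mixing coefficient at lag $k$ is at most the largest canonical correlation at that lag, which decays geometrically. This gives (M).

The conditional covariance of $Z_{1,1+k}$ given $Z_{1,1}$ dominates the innovation covariance. All canonical correlations are therefore at most some $\varrho<1$, uniformly in $k\ge1$. For a bivariate normal law with correlation at most $\varrho$ in absolute value, the density relative to the product of the marginals is bounded in $L^p$ when $(p-1)\varrho<1$, by a Gaussian integral. This allows some $p>2$. Taking products over coordinates and copies preserves boundedness. Passing to $(X_1,X_{1+k})$ replaces the relative density by a conditional expectation, which does not increase its $L^p$ norm. This gives (D′). ∎

## 5. Technical lemmas

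The first lemma gives kernel bounds that are uniform over the cone.

**Lemma 5.1.** *Let $b,b'\in(0,1]$ and $S,S',X\in\mathcal S$.*

*(a) With $v=\min\{\rho(S,X),1\}$,*

$$
k_{b,S}(X)\le e^{-cv^2/b},\qquad K_{b,S}(X)\le\kappa_b|X|^{-m}\min\{1+Cb,\ Ce^{-cv^2/b}\}.
$$

*(b) There is $u_0>0$ such that, if $u\le u_0$, $|\log(b'/b)|\le u$ and $\rho(S,S')\le u\sqrt b$, then $|k_{b',S'}-k_{b,S}|\le Cu\,k_{b,S}^{1/2}$.*

**Proof.** (a) Let $e^{\ell_i}$ be the eigenvalues of $S^{-1}X$, and let $\phi(\ell)=e^\ell-1-\ell\ge c\min(\ell^2,1)$. Then $D=\sum_i\phi(\ell_i)\ge cv^2$, which gives the first bound. Moreover,

$$
\kappa_b^{-1}|X|^mK_{b,S}(X)=\exp\sum_i\{m\ell_i-\phi(\ell_i)/(2b)\}.
$$

For $y>0$, one has $\sup_\ell\{y\ell-\phi(\ell)\}=(1+y)\log(1+y)-y\le y^2/2$. Taking $y=2mb$ bounds the display by $e^{dm^2b}$. Taking $y=4mb$ bounds it by $e^{2dm^2b}e^{-D/(4b)}$.

(b) By invariance, assume that $S=I$, and write $D=D(I,X)$. Then

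$$
D(S',X)-D=\operatorname{tr}\{(S'^{-1}-I)(X-I)\}+D(S',I).
$$

Here $\|S'^{-1}-I\|_F\le2u\sqrt b$ and $D(S',I)\le u^2b$. Also $\|X-I\|_F\le C(\sqrt D+D)$, because $|e^\ell-1|\le C\{\sqrt{\phi(\ell)}+\phi(\ell)\}$. So $y=D/(2b)$ and $y'=D(S',X)/(2b')$ satisfy $|y'-y|\le Cu(1+y)$. For small $u$,

$$
|e^{-y'}-e^{-y}|\le Cu(1+y)e^{-y+Cu(1+y)}\le Cu\,e^{-y/2}.\qquad∎
$$

The second lemma is a uniform version of the bias expansion of Belzile et al. (2025).

**Lemma 5.2.** *Let $f$ be bounded and $C^2$, and let $U_b$ have density $K_{b,I}$. Then $f_b(S)=\mathsf EF_S(U_b)$, and $\mathsf E\|U_b-I\|_F^j=O(b^{j/2})$ for every $j\ge1$. For small $b$ and all $S$,*

$$
|f_b(S)-f(S)-bg(S)|\le Cb\,\omega_S(b^{1/4})+Cb^2(M_S+\|f\|_\infty),\qquad|g(S)|\le CM_S.
$$

*If $\rho(S,S')\le u\le1/4$, then $|f(S')-f(S)|\le CuM_S$ and $|g(S')-g(S)|\le C\{\omega_S(2u)+uM_S\}$.*

**Proof.** The matrix $S^{1/2}U_bS^{1/2}$ has density $K_{b,S}$. One has $\mathsf EU_b=I+(d+1)bI$ and

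$$
\mathsf{Cov}\{(U_b)_{ij},(U_b)_{kl}\}=\{b+(d+1)b^2\}(I_{ik}I_{jl}+I_{il}I_{jk}).
$$

The cumulants of order $j\ge2$ are $O(b^{j-1})$, which gives the moment bounds.

By the chain rule, $g(S^{1/2}US^{1/2})=(\mathcal LF_S)(U)$. This identity and the definitions of $M_S$ and $\omega_S$ give the bound on $|g|$ and both continuity estimates.

Let $P_S$ be the second-order Taylor polynomial of $F_S$ at $I$. Then $\mathsf EP_S(U_b)=f(S)+bg(S)+O(b^2M_S)$. When $\|U-I\|_F\le b^{1/4}$, the Taylor remainder is at most $C\omega_S(b^{1/4})\|U-I\|_F^2$. Elsewhere it is at most $C(M_S+\|f\|_\infty)(1+\|U-I\|_F^2)$. By the moment bounds and Markov's inequality, the second case contributes $O\{b^2(M_S+\|f\|_\infty)\}$. ∎

The next two lemmas use the standard inequality $|\mathsf{Cov}(\xi,\xi')|\le4\alpha(q)\|\xi\|_\infty\|\xi'\|_\infty$ for functions of a past and a future separated by $q$ steps. The first is a rough bound, needed only for terms that are smaller than the main one by a power of $n$.

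**Lemma 5.3.** *Assume (M), and let $\varepsilon,A>0$.*

*(a) For every measurable $h$ with $|h|\le1$ and every $\mathcal I\subseteq\{1,\dots,n\}$, the inequality*

$$
\Big|\sum_{t\in\mathcal I}\{h(X_t)-Qh\}\Big|\le n^\varepsilon\big(1+\sqrt{\#\mathcal I\cdot Qh^2}\big)
$$

*fails with probability at most $Cn^{-A}$, where $C$ does not depend on $h$ or $\mathcal I$.*

*(b) Let $\mathcal E_n=\mathcal S(1/n)\cup\{S:Q\{B(S,1)\}\ge n^{-8}\}$. Almost surely for large $n$, the inequality holds for all intervals $\mathcal I$, all functions $k_{b,S}$ with $b\in[n^{-2},1]$ and $S\in\mathcal E_n$, and all differences of two such functions. In particular, for these $b$ and $S$,*

$$
|\hat f_{n,b}(S)-f_b(S)|\le Cn^\varepsilon\Big[\frac1{N|S|^m}+\Big\{\frac{f_{b/2}(S)}{N|S|^m}\Big\}^{1/2}\Big].\tag{5.1}
$$

**Proof.** (a) Split $\mathcal I$ into residue classes modulo $q=\lceil n^{\varepsilon/2}\rceil$, and let $\ell$ be even. Expand the $\ell$th moment of the sum over one class. By the covariance inequality, it differs from the moment for independent summands by at most $C_\ell n^\ell\alpha(q)=O(1)$. Rosenthal's inequality bounds the latter moment by $C_\ell(1+\#\mathcal I\cdot Qh^2)^{\ell/2}$. The full sum thus has $L^\ell$ norm at most $C_\ell q(1+\sqrt{\#\mathcal I\cdot Qh^2})$. Apply Markov's inequality with $\ell\ge2A/\varepsilon$.

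(b) Unit balls around $3$-separated points are disjoint, and $\mu\{\mathcal S(1/(en))\}=O(n^{2r})$. So $\mathcal E_n$ is covered by $O(n^8+n^{2r})$ balls of radius $3$. By Lemma 5.1(b), the functions in question have a $(1/n)$-net in supremum norm of polynomial size.

Apply (a), with $\varepsilon/2$ and a large $A$, to this net and to all intervals, and use the Borel–Cantelli lemma. Passing from the net to a general $h$ changes the sum by at most $2$ and the square root by at most $1$. Finally, (5.1) follows from (2.1). ∎

The fourth lemma compares maxima with their Gaussian counterparts. It combines Bernstein blocks with Lindeberg's replacement method for a smoothed maximum. The smoothing and the stability property used in the proof come from Chatterjee (2005) and Chernozhukov et al. (2013). See Chang et al. (2024) for related results under dependence.

**Lemma 5.4.** *Assume (M), and let $\theta\in(0,1)$. Let $h_1,\dots,h_J$, with $J\le n^2$, satisfy $|h_i|\le1$, $\sigma_i^2=Qh_i^2\ge n^{\theta-1}$ and*

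$$
|\mathsf E\,h_i(X_1)h_j(X_{1+k})|+|Qh_i\,Qh_j|\le n^{-\theta}\sigma_i\sigma_j\qquad(i,j\le J,\ k\ge1).
$$

*Put $W_i=(\sqrt n\sigma_i)^{-1}\sum_{t\le n}\{h_i(X_t)-Qh_i\}$. Let $Z$ be a centered Gaussian vector with $|\mathsf EZ_iZ_j-Q(h_ih_j)/(\sigma_i\sigma_j)|\le n^{-\theta}$ for all $i,j$. Then, for $n\ge n_0(\theta,\alpha)$ and all real $x$,*

$$
\mathsf P(\max_iW_i>x+1)\le\mathsf P(\max_iZ_i>x)+n^{-\theta/10},
$$

*and the same holds with $W$ and $Z$ exchanged.*

**Proof.** Let $q=\lfloor n^{\theta/8}\rfloor$. Form $L=\lfloor n/(q^2+q)\rfloor$ blocks of length $q^2$, separated by gaps of length $q$. The $O(n/q)$ remaining indices contribute at most $1/4$ in absolute value to every $W_i$, outside an event of probability $1/n$. This follows from Lemma 5.3(a) with $\varepsilon=\theta/32$.

Let $\xi_1,\dots,\xi_L\in\mathbb R^J$ be the contributions of the blocks to $W$. The hypotheses give

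$$
\max_i|\xi_{l,i}|\le2n^{-\theta/4},\qquad L\,\mathsf E\xi_{l,i}\xi_{l,j}=\frac{Lq^2}n\Big\{\frac{Q(h_ih_j)}{\sigma_i\sigma_j}+O(q^2n^{-\theta})\Big\}=\mathsf EZ_iZ_j+O(1/q).\tag{5.2}
$$

Fix a smooth function $\chi$ with values in $[0,1]$, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[3/4,\infty)$. With $\lambda=8\log n$, set

$$
\Psi(w)=\chi\Big(\lambda^{-1}\log\sum_ie^{\lambda w_i}-x\Big),\qquad p_i(w)=\frac{e^{\lambda w_i}}{\sum_je^{\lambda w_j}}.
$$

Since $\lambda^{-1}\log J\le1/4$,

$$
\mathbb 1_{\{\max_iw_i\ge x+3/4\}}\le\Psi(w)\le\mathbb 1_{\{\max_iw_i>x+1/4\}}.
$$

It therefore suffices to show that $\mathsf E\Psi(\sum_l\xi_l)-\mathsf E\Psi(Z)=o(n^{-\theta/10})$.

Direct differentiation gives $\sum_i|\partial_i\Psi|\le C$ and $\sum_{i,j}|\partial_i\partial_j\Psi|\le C\lambda$. In a direction $y$, the $j$th derivative of the smoothed maximum is $\lambda^{j-1}$ times the $j$th cumulant of $y$ under the weights $p_i$. Hence

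$$
\Big|\frac{\mathrm d^3}{\mathrm dt^3}\Psi(w+ty)\Big|\le C\lambda^2\sum_ip_i(w+ty)|y_i|^3.
$$

Moreover, $p_i(w+ty)\le e^2p_i(w)$ when $t\in[0,1]$ and $\lambda\max_i|y_i|\le1$.

Let $\xi_1',\dots,\xi_L'$ be independent copies of $Z/\sqrt L$, independent of the data. For each $l$, put $w=\sum_{k<l}\xi_k+\sum_{k>l}\xi_k'$, and expand $\Psi(w+\xi_l)-\Psi(w+\xi_l')$ at $w$ to second order.

Given the Gaussian vectors, $w$ depends only on earlier blocks. The covariance inequality therefore factorizes the expectations of $\partial_i\Psi(w)\xi_{l,i}$, $\partial_i\partial_j\Psi(w)\xi_{l,i}\xi_{l,j}$ and $p_i(w)|\xi_{l,i}|^3$. The total cost for block $l$ is $O\{\lambda^2J^2\alpha(q)\}$.

After factorization, the first-order terms vanish. By (5.2), the second-order terms differ by $O\{\lambda/(qL)\}$, and the remainder for $\xi_l$ is at most $C\lambda^2\max_i\mathsf E|\xi_{l,i}|^3\le C\lambda^2n^{-\theta/4}/L$. The remainder for $\xi_l'$ is at most $C\lambda^2\,\mathsf E\max_i|\xi'_{l,i}|^3\le C\lambda^2(\log n/L)^{3/2}$. Summing over $l$ gives $O\{n^{-\theta/8}(\log n)^4\}$, as required. ∎

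The last lemma supplies the exact constant. It shows that the extreme fluctuation is reached, with either sign, close to every point where $f$ is not too small. This is why bias and fluctuation add inside the supremum that defines $\Lambda_{n,b}$.

**Lemma 5.5.** *Assume (M) and (D), with $f$ bounded and $C^2$. For $\eta>0$, let*

$$
G_n=\{S:\ n^{-\eta}\le|S|^m\le n^\eta,\ f(S)\ge n^{-\eta},\ M_S\le n^\eta\}.
$$

*For every $\varepsilon\in(0,1/2)$ there is $\eta\in(0,\zeta)$ such that, almost surely for large $n$, the following hold for all $b\in H_n$ and $S\in G_n$.*

*(a) $|\hat f_{n,b}(S)-f_b(S)|\le(1+2\varepsilon)s_{n,b}(S)$.*

*(b) For each sign, some $S'\in B(S,n^{-3\eta})$ satisfies $\pm\{\hat f_{n,b}(S')-f_b(S')\}\ge(1-2\varepsilon)s_{n,b}(S)$.*

**Proof.** Put

$$
\theta=\frac{r\zeta}2\Big(\frac12-\frac1p\Big),\qquad\ell_b=\sqrt{r\log(1/b)},\qquad u=n^{-3\eta},\qquad H_n'=[n^{-2/r+\zeta},2n^{-\zeta}].
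$$

Let $W_{n,b}=T_{n,b}/\sqrt{V_{n,b}}$, and let $G_n^+$ be the union of the balls $B(S,u)$ over $S\in G_n$. Throughout, $\eta$ is taken small enough in terms of $d,p,\zeta,\varepsilon$.

**Step 1: Local estimates.** Let $S\in G_n$. By Lemma 5.2, $f=f(S)+O(n^{-2\eta})\sim f(S)$ on $B(S,2u)$. Thus $Q\{B(S,v)\}\ge cn^{-2\eta}v^r$ for $v\le u$. It follows that $G_n^+\subseteq\mathcal E_n$ and that, for $v\le u$,

$$
\text{a }v\text{-separated subset of }G_n\text{ has at most }Cn^{2\eta}v^{-r}\text{ points}.\tag{5.3}
$$

For $b\le2n^{-\zeta}$, Chebyshev's inequality gives $\mathsf P\{\rho(I,U_b)>u\}\le Cb/u^2=o(n^{-\eta})$. Hence $f_b(S')\sim f(S)$ for $S'\in B(S,u)$. By (2.1), uniformly in such $S,S'$ and in $b\in H_n'$,

$$
nQk_{b,S'}\asymp V_{n,b}(S')\sim\frac{n|S|^mf(S)}{\kappa_{b/2}},\qquad V_{n,b}(S')\ge n^\theta,\tag{5.4}
$$

$$
\hat f_{n,b}(S')-f_b(S')=\{1+o(1)\}\,s_{n,b}(S)\,W_{n,b}(S')/\ell_b.\tag{5.5}
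$$

Let $q=p/(p-1)$ and $h=\pm k_{b,S'}$ with $S'\in G_n^+$. By (2.1) and (5.4),

$$
\|h\|_q^2/Qh^2\le Cn^{4\eta}b^{r(1/2-1/p)}=o(n^{-\theta}).
$$

For two such functions $h,h'$, Hölder's inequality, (D) and $f\in L^p$ give

$$
|\mathsf E\,h(X_1)h'(X_{1+k})|+|Qh\,Qh'|\le C\|h\|_q\|h'\|_q.
$$

So Lemma 5.4 applies to any family of at most $n^2$ of these functions.

**Step 2: Finite grids.** Take a grid in $H_n'$ with mesh $n^{-\eta}$ on the logarithmic scale. It has $O(n^\eta\log n)$ points. Fix $b$ in this grid.

For the upper bound, take a maximal $n^{-\eta}\sqrt b$-separated subset $\mathcal N_b$ of $G_n$. By (5.3), it has $O(n^{(r+2)\eta}b^{-r/2})$ points. Apply Lemma 5.4 to the functions $\pm k_{b,S}$, $S\in\mathcal N_b$, with $\mathsf EZ_iZ_j=Q(h_ih_j)/(\sigma_i\sigma_j)$. A Gaussian union bound gives

$$
\mathsf P\Big\{\max_{\mathcal N_b}|W_{n,b}|>(1+\varepsilon)\ell_b+1\Big\}\le Cn^{(r+2)\eta-r\varepsilon\zeta}+n^{-\theta/10}.\tag{5.6}
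$$

For the lower bound, take a maximal $(u/2)$-separated subset of $G_n$, which has $O(n^{(3r+2)\eta})$ points. In the ball of radius $u/2$ around each of them, choose a $2\sqrt b\log n$-separated set $\mathcal P$ with $J\asymp\{u/(\sqrt b\log n)\}^r$ points.

By Lemma 5.1(a), the product of the functions $k_{b,S}$ at two distinct points of $\mathcal P$ is at most $e^{-c\log^2n}$. Lemma 5.4 therefore applies with independent standard normal $Z_i$. Since

$$
J\,\mathsf P\{Z_1>(1-\varepsilon)\ell_b\}\ge n^{r\varepsilon\zeta/2-3r\eta+o(1)}\ge n^\eta,
$$

one obtains, for each sign,

$$
\mathsf P\Big\{\max_{\mathcal P}(\pm W_{n,b})\le(1-\varepsilon)\ell_b-1\Big\}\le e^{-n^\eta}+n^{-\theta/10}.\tag{5.7}
$$

There are $O(n^{(3r+3)\eta}\log n)$ events of the forms (5.6) and (5.7). For small $\eta$, their union has probability $O(n^{-2\eta})$. This is summable along $n_j=\lfloor j^{1/\eta}\rfloor$. Almost surely, none of these events occurs at $n=n_j$ for large $j$.

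**Step 3: Interpolation.** Let $n=n_j$, $n'\in(n_{j-1},n]$ and $b'\in H_{n'}\subseteq H_n'$. Then $n-n'\le Cn^{1-\eta}$ and $G_{n'}\subseteq G_n$. Choose a grid point $b$ with $|\log(b'/b)|\le n^{-\eta}$.

Let $S_1,S_2\in G_n^+$ satisfy $\rho(S_1,S_2)\le n^{-\eta}\sqrt b$. Apply Lemma 5.3(b) to $k_{b',S_2}-k_{b,S_1}$ on $[1,n']$ and to $k_{b,S_1}$ on $(n',n]$. By Lemma 5.1(b) and (5.4),

$$
|T_{n',b'}(S_2)-T_{n,b}(S_1)|\le Cn^{\eta/4}\Big\{1+n^{-\eta/2}\sqrt{V_{n,b}(S_1)}\Big\}=o\Big\{\sqrt{V_{n,b}(S_1)}\Big\}.
$$

Now let $S\in G_{n'}$. For (a), take $S_2=S$ and let $S_1$ be a nearest point of $\mathcal N_b$. For (b), one of the sets $\mathcal P$ lies in $B(S,u)$; take $S_1=S_2$ to be a maximizer of $\pm W_{n,b}$ on it.

In both cases, $V_{n',b'}(S_2)\sim V_{n,b}(S_1)$ by (5.4), and $\ell_{b'}\sim\ell_b$. The bounds of Step 2 therefore pass to $W_{n',b'}(S_2)$ with an error $o(\ell_{b'})$. Applying (5.5) at $(n',b')$ completes the proof. ∎

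## 6. Future directions

Three questions are not settled here.

First, (M) requires decay faster than every power. The weakest polynomial mixing rate under which the exact constants persist is not determined.

Second, Theorems 3.1 and 3.4 do not give exact constants on $\mathcal S(\delta_n)$ when $\delta_n$ is a power of $n$. The volume growth of the cone, and small clusters of observations, may affect the answer in that range.

Third, the optimal bandwidths depend on $f$, and the trimming level depends on $a$. Since the results are uniform in $b$, a consistent estimate of $z^\star$ would attain the constant in Theorem 3.5(a). A single rule that adapts to all boundary exponents remains to be constructed.
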